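# Gaussian minimax rates for arbitrary functionals of mean and covariance matrix under a Poincaré inequality, up to nearly proportional dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax lower bounds for a functional of the mean vector and covariance matrix are usually proved for Gaussian data. Matching estimators for other distributions are then built one functional at a time. We show that this second step can be done once for all functionals. Suppose that the standardized $p$-dimensional observations satisfy a Poincaré inequality with constant $K$, and that $K(p+\log^2 n)\log^4 n\le cn$. For every functional and every parameter space, the minimax risk under truncated absolute loss from $n$ observations is at most four times the Gaussian minimax risk from $cn/K$ observations, plus a polynomially small remainder. The functional need not be continuous, the parameter space need not be bounded, and there may be nearly $n^2$ unknown parameters. The order of the factor $K$ is optimal.

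For functionals of the mean alone, a corresponding result holds whenever $\log^3p\lesssim n$. It is false if the Poincaré inequality is weakened to a covariance bound. For general functionals with $p\gg n$, we obtain a comparison with Gaussian data whose covariance is enlarged by a small ridge, at a polylogarithmic cost in sample size. The proofs rest on a Gaussian comparison inequality for plurisubharmonic functions.

## 1 Introduction

Much of multivariate analysis concerns one number computed from the mean vector $\mu$ and covariance matrix $\Sigma$. It may be a Mahalanobis distance, a generalized variance, an eigenvalue, or the indicator of a structural hypothesis. The classical theory assumes normality (Anderson, 2003), under which sufficiency and the Wishart distribution permit exact bias calculations. Such calculations become essential in high dimension, where bias dominates the error of plug-in estimators. They do not survive a change of distribution.

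Fan, Weng and Zhou (2019) met this difficulty for $\theta=\mu^T\Sigma^{-1}\mu$. All their lower bounds use Gaussian data. In the dense regime, an inverse Wishart identity gives them an optimal estimator whenever $\limsup p/n<1$. For non-Gaussian data they need a separate higher-order bias correction and the condition $p=O(n^\alpha)$ with $\alpha<1$. They also ask whether their rates persist under heavier tails. Behind both issues lies a question that involves no particular functional:

*When is the Gaussian distribution the hardest one for every problem about $(\mu,\Sigma)$?*

The closest general results require smoothness. Koltchinskii and Zhilova (2021) treat Hölder functionals in normal models. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) reach non-Gaussian models by estimating the terms of a Taylor expansion, the latter with applications under four moments. Hong, Li and Pan (2026) study quadratic forms of $\Sigma^{-1}$ when $p>n$. These results do not cover discontinuous functionals or the gains available from an arbitrary parameter space.

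Approximation in total variation would cover both. However, even a Wishart matrix is close to a Gaussian matrix in that distance only when $n\gg p^3$ (Bubeck et al., 2016). Comparisons of noise models have also been developed to study computational hardness (Kunisky, 2024; Lou, Bresler and Pananjady, 2025). There the noise distribution is specified, whereas here it is unknown and may have dependent coordinates.

We answer the question for distributions that satisfy a Poincaré inequality with constant $K$ after standardization. Theorem 1 converts any bounded statistic of $m$ Gaussian observations into a statistic of $n\asymp Km$ observations from such a distribution, provided that $m$ exceeds $p$ by logarithmic factors. The mean squared error increases by a negligible additive term, simultaneously at all $(\mu,\Sigma)$. In this range of dimensions, Gaussian upper bounds for testing and for bounded functional estimation therefore extend to the whole class. They extend to all log-concave distributions with one further logarithm. To our knowledge, no earlier result of this kind allows an arbitrary functional of a covariance matrix with $p^2\gg n$.

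The estimator evaluates the analytic continuation of a Gaussian expectation at a sample moment matrix with complex weights. Complex perturbations were used to cancel Gaussian measurement error by Stefanski and Cook (1995) and Stefanski, Novick and Devanarayan (2005). Our main new tool is Lemma 3, a Gaussian comparison for plurisubharmonic functions of complex-weighted sums. Its proof combines the cumulant expansion of Barbour (1986), iterated Poincaré inequalities as in Fathi (2021), and iterated Khintchine inequalities as in Haagerup and Pisier (1993). Barthe and Cordero-Erausquin (2024) prove a different Gaussian inequality for plurisubharmonic functions, under circular symmetry.

Section 2 describes the model. Section 3 states the results and their limits, and Section 4 gives the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the norm of a Hilbert space. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For tensors, $\langle\cdot,\cdot\rangle$ is the sum of entrywise products, without conjugation. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $\mathbb B$ is the closed unit ball of a real separable Hilbert space, $\Pi$ is the projection onto $\mathbb B$, and $0<\delta<1/2$. All statistics are Borel measurable.

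## 2 Preliminaries and examples

A random vector $\xi$ satisfies the Poincaré inequality $\mathrm{PI}(\sigma^2)$ if
$$\operatorname{var}F(\xi)\le\sigma^2\,\mathbb E\|\nabla F(\xi)\|^2\quad\text{for all smooth }F.$$
For $\Sigma\succ0$ and $K\ge1$, let $\mathcal P_K(\mu,\Sigma)$ consist of the laws of $x=\mu+\Sigma^{1/2}y$, where $y\in\mathbb R^p$ is centered, isotropic and satisfies $\mathrm{PI}(K)$. We observe independent $x_1,\dots,x_n$ from an unknown law in this class.

The class contains $N(\mu,\Sigma)$. With a universal $K$, it contains all invertible affine images of vectors with independent exponential, Laplace or uniform coordinates. With $K=C\log(2p)$, it contains every log-concave law with the given mean and covariance (Klartag, 2023). It requires neither symmetry nor independence of coordinates. It allows exponential tails, but excludes polynomial tails and discrete laws.

### 2.1 Portfolio allocation and discriminant analysis

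The functional $\theta$ is the squared maximal Sharpe ratio. It also determines the Bayes error for discriminating between $N(0,\Sigma)$ and $N(\mu,\Sigma)$. Fan, Weng and Zhou (2019) study it on
$$\mathcal H(s,\tau)=\{(\mu,\Sigma):\ \|\Sigma^{-1}\mu\|_0\le s,\ \theta\le\tau,\ c_L\le\lambda_{\min}(\Sigma)\le\max_j\Sigma_{jj}\le c_U\},$$
where $c_L<c_U$ are fixed positive constants. Restrictions on short sales, gross exposure or the number of assets make the maximal Sharpe ratio nonsmooth. Such variants are covered equally by our results.

### 2.2 Functionals of the covariance matrix

Further examples are $\log\det\Sigma$, extreme eigenvalues without a spectral gap, and entrywise norms of $\Sigma$ or $\Sigma^{-1}$. So is the distance from $\Sigma$ to a set of factor models or graphical models. For many of these problems the Gaussian minimax rate is itself unknown. The comparison below does not require knowing it.

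## 3 Minimax estimation of general functionals

### 3.1 Transferring a Gaussian procedure

Let $\Psi:\mathbb R^{m\times p}\to\mathbb B$ be any statistic intended for $m$ Gaussian observations. For a sufficiently large universal constant $C_1$, put
$$\Lambda=\log(2n/\delta),\quad d=p+1,\quad k=m+\lceil C_1(d+\Lambda)\rceil,\quad B=\lceil C_1\Lambda^3\rceil,\quad b=\lfloor n/B\rfloor .$$

We first absorb the mean into the second moment matrix of $(1,x^T)^T$,
$$M=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}.$$
Write $V\in\mathbb R^{2k\times d}$ as $(v,V')$, where $v$ is its first column. If $\|v\|^2\ge m$, choose measurably an orthogonal matrix taking $v$ to $(\mathbf 1_m^T,(\|v\|^2-m)^{1/2},0,\dots,0)^T$. Let $O(v)$ consist of its first $m$ rows, and set $\Phi(V)=\Psi(O(v)V')$. If $\|v\|^2<m$, set $\Phi(V)=0$.

Suppose the rows of $V$ are independent $N(0,M)$. Conditionally on any $v$ with $\|v\|^2\ge m$, the rows of $O(v)V'$ are then independent $N(\mu,\Sigma)$.

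Next, the Gaussian expectation of $\Phi$ extends holomorphically to complex symmetric matrices $W$ with $\operatorname{Re}W\succ0$:
$$g(W)=(2\pi)^{-kd}\det(W)^{-k}\int\Phi(V)\exp\{-\tfrac12\operatorname{tr}(W^{-1}V^TV)\}\,dV. \tag{3.1}$$

Finally, split the data into $B$ blocks of size $b$. Let $S_l$ be the average of $(1,x_i^T)^T(1,x_i^T)$ over block $l$. Define complex weights $w_l$ by the factorization
$$\prod_{l=1}^B(1+w_lt)=\sum_{j=0}^B\frac{t^j}{j!}. \tag{3.2}$$
Our statistic is
$$\widehat\Psi=\Pi\{\operatorname{Re}g(\widehat W)\},\qquad \widehat W=\sum_{l=1}^Bw_lS_l, \tag{3.3}$$
with $\widehat\Psi=0$ when $\operatorname{Re}\widehat W$ is not positive definite. It uses no pilot estimator.

**Theorem 1.** *Suppose that $n\ge CK(m+p\Lambda^4+\Lambda^6)$. For all $\mu\in\mathbb R^p$, $\Sigma\succ0$, $P\in\mathcal P_K(\mu,\Sigma)$ and $h\in\mathbb B$,*
$$\mathbb E_{P^{n}}\|\widehat\Psi-h\|^2\le\mathbb E_{N(\mu,\Sigma)^m}\|\Psi-h\|^2+\delta .$$

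The weights in (3.2) make every holomorphic polynomial in $\widehat W$ of degree at most $B$ unbiased. This alone does not prove the theorem, because $g$ has no bounded degree and the available bound on its size is exponential in $kd$. We work with a logarithm of $\|g-h\|$ instead. The logarithm has polynomial size, and its complex Hessian is positive semidefinite. The weights cancel the purely holomorphic terms of a cumulant expansion, and positivity lets a Gaussian term absorb all the mixed ones.

To state the minimax consequence, let $\Theta$ be any set of pairs $(\mu,\Sigma)$ with $\Sigma\succ0$. Let $f:\Theta\to\mathbb R$ be any function, and let $\tau>0$. Define
$$R_K(n)=\inf_{\hat f}\ \sup_{(\mu,\Sigma)\in\Theta}\ \sup_{P\in\mathcal P_K(\mu,\Sigma)}\mathbb E_{P^n}\{|\hat f-f(\mu,\Sigma)|\wedge\tau\}.$$
Define $R_G(n)$ in the same way with $P=N(\mu,\Sigma)$. If $f$ takes values in $[0,\tau]$, these are the usual minimax risks under absolute loss.

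**Corollary 1.** *If $n\ge2$ and $K(p+\log^2n)\log^4n\le cn$, then for every $\Theta$, $f$ and $\tau$,*
$$R_G(n)\le R_K(n)\le4R_G(\lfloor cn/K\rfloor)+\tau n^{-10}.$$

**Remark 1.** Theorem 1 is pointwise in $(\mu,\Sigma)$, so it also transfers adaptive procedures. If $\Psi\in\{0,1\}$ is a test, reject when $\widehat\Psi>1/2$. By Markov's inequality, each error probability $\alpha$ becomes at most $4(\alpha+\delta)$.

**Remark 2.** Fix $K$, and take $f=\theta$ and $\Theta=\mathcal H(s,\tau)$ with $s\gtrsim\sqrt p$. Corollary 3(a) of Fan, Weng and Zhou (2019) states that, when $\limsup p/n<1$,
$$R_G(n)\asymp\Big[\tau\wedge\frac{(1+\tau)\sqrt p}{n}\Big]+\Big[\tau\wedge\frac{\tau+\sqrt\tau}{\sqrt n}\Big].$$
By Corollary 1, $R_K(n)$ has the same order for $p$ up to a small multiple of $n/\log^4n$. For a smooth functional such as $\theta$, Taylor expansion methods may need weaker tail assumptions. The argument here uses no property of $\theta$ beyond its Gaussian rate.

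### 3.2 Optimality of the sample size

The factor $K$ in Theorem 1 cannot be reduced in order.

**Proposition 1.** *Let $p\ge2$, $1\le K\le p$ and $m\ge1$. There are covariance matrices $\Sigma_0,\Sigma_1$ and laws $P_j\in\mathcal P_{CK}(0,\Sigma_j)$ with the following properties.*

*(a) A test based on $m$ observations separates $N(0,\Sigma_0)$ from $N(0,\Sigma_1)$ with both error probabilities at most $1/100$.*

*(b) Every test of $P_0$ against $P_1$ based on $n\le cKm$ observations has error probabilities summing to at least $1/2$.*

*(c) After standardization, both laws are sub-Gaussian with a universal constant.*

**Remark 3.** Taking $K=p$ shows that sub-Gaussian marginals cannot replace the Poincaré inequality. Over the sub-Gaussian class, some problems need of order $p$ times as many observations as in the Gaussian model.

### 3.3 Dimension larger than the sample size

For functionals of the mean, the dimension enters only through its logarithm. The Poincaré inequality in this subsection is imposed on the observations themselves, with a known constant $\sigma^2$.

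**Theorem 2.** *Let $n\ge C\log^3(2p/\delta)$. For every $\Psi:\mathbb R^p\to\mathbb B$ there is a statistic $\widehat\Psi$ of $n$ observations such that*
$$\mathbb E_{P^n}\|\widehat\Psi-h\|^2\le\mathbb E_{N(\mu,\,96\sigma^2I_p/n)}\|\Psi-h\|^2+\delta$$
*for all $h\in\mathbb B$, all $\mu\in\mathbb R^p$, and all $P$ with mean $\mu$ that satisfy $\mathrm{PI}(\sigma^2)$.*

A Gaussian mean depends on only two moments of the noise, so one might expect a covariance bound to suffice. This fails by a power of the sample size, already when $p$ is a slightly larger power of $m$.

**Proposition 2.** *For every $\eta>0$ there are $\eta'>0$ and a sequence of pairs $(m,p)$ with $m\to\infty$ and $p\le m^{1+\eta}$, together with finite sets $\Theta_0,\Theta_1\subset\mathbb R^p$, such that the following hold.*

*(a) From $m$ observations of $N(\mu,I_p)$, one can test $\mu\in\Theta_0$ against $\mu\in\Theta_1$ with maximal error tending to zero.*

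*(b) From $\lfloor m^{1+\eta'}\rfloor$ observations of an unknown law with mean $\mu$ and covariance at most $I_p$, the two maximal error probabilities of any test sum to at least $1-o(1)$.*

For general functionals with $p\gg n$, we obtain a comparison after adding a ridge to the Gaussian covariance.

**Theorem 3.** *Let $0<\epsilon\le1$ and $n\ge Cm\epsilon^{-3}\log^9\{2mp/(\epsilon\delta)\}$. For every $\Psi:\mathbb R^{m\times p}\to\mathbb B$ there is a statistic $\widehat\Psi$ of $n$ observations such that*
$$\mathbb E_{P^n}\|\widehat\Psi-h\|^2\le\mathbb E_{N(\mu,\,\Sigma+\epsilon\sigma^2I_p)^m}\|\Psi-h\|^2+\delta$$
*for all $h\in\mathbb B$, all $(\mu,\Sigma)$, and all $P$ with these moments that satisfy $\mathrm{PI}(\sigma^2)$.*

**Remark 4.** In a centered spiked model $\Sigma=I_p+\Delta$, the ridge amounts to dividing $\Delta$ by $1+\epsilon\sigma^2$. Theorem 3 thus transfers Gaussian detection bounds for any family of bounded spikes. We do not know whether the ridge can be removed in general when $p>n$. We also make no computational claim, since the integral (3.1) may be hard to evaluate.

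## 4 Proof of the main results

Section 4.1 proves the comparison inequality and the other technical lemmas. Section 4.2 proves Theorem 1 and Corollary 1. Section 4.3 proves Theorems 2 and 3, and Section 4.4 proves the two propositions. The quoted results, labeled A to F, are stated in Section 4.5.

**Notation.** We identify $\mathbb C^N$ with $\mathbb R^{2N}$, and $\gamma$ denotes a standard Gaussian vector of $\mathbb R^{2N}$. Real symmetric $d\times d$ matrices with the Frobenius norm are identified with $\mathbb R^N$ for $N=d(d+1)/2$, and complex symmetric ones with $\mathbb C^N$. The Wirtinger gradients are $\partial$ and $\bar\partial$.

A continuous function is plurisubharmonic (psh) if it is subharmonic on every complex line. For smooth $u$, this means that the Hermitian matrix $\partial\bar\partial u$ is positive semidefinite. For $0<\lambda\le1$, put $\chi(x)=\lambda^{-1}\log(1+\lambda x)$. Then
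$$(x\wedge4)-8\lambda\le\chi(x)\le x\qquad(x\ge0). \tag{4.1}$$
If $F$ is holomorphic with values in a Hilbert space, then $\chi(\|F\|^2)$ is psh. Indeed, it is a positive multiple of the logarithm of the norm of the holomorphic map $(1,\sqrt\lambda F)$.

### 4.1 Technical lemmas

**Lemma 1.** *Let $\xi\in\mathbb R^N$ be centered and satisfy $\mathrm{PI}(1)$. Let $\kappa_j$ be its cumulant tensors.*

*(i) For $r,r'\ge1$, the tensor $\kappa_{r+r'}$, viewed as an $N^r\times N^{r'}$ matrix, has spectral norm at most $(r+r'-1)!$.*

*(ii) Let $L\ge2$, and let $F:\mathbb R^N\to\mathbb R^N$ be smooth with all derivatives of polynomial growth. Then*
$$\Big|\mathbb E\,\xi^TF(\xi)-\sum_{j=2}^L\frac{\langle\kappa_j,\mathbb E\nabla^{j-1}F(\xi)\rangle}{(j-1)!}\Big|\le\sqrt N\,\{\mathbb E\|\nabla^LF(\xi)\|^2\}^{1/2}.$$

*Proof.* Repeated use of $\mathrm{PI}(1)$ shows that
$$\mathbb E\|F(\xi)\|^2\le\mathbb E\|\nabla^rF(\xi)\|^2\quad\text{if }\mathbb E\nabla^jF(\xi)=0\text{ for }0\le j<r. \tag{4.2}$$
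Let $\mathcal K(y)=\log\mathbb Ee^{y^T\xi}$, which is finite near zero by Result A. Define the symmetric Appell tensors $Q_r$ by
$$e^{y^Tx-\mathcal K(y)}=\sum_{r\ge0}\langle Q_r(x),y^{\otimes r}\rangle/r! .$$
Then $\mathbb EQ_r(\xi)=0$ for $r\ge1$. For a symmetric tensor $T$, the gradient of $\langle T,Q_r\rangle$ is $r$ times the contraction of $T$ with $Q_{r-1}$. Hence (4.2) gives
$$\mathbb E\langle T,Q_r(\xi)\rangle^2\le(r!)^2\|T\|^2 .$$

(i) By the Cauchy–Schwarz inequality, the matrices $E_{rr'}=\mathbb E\{Q_r(\xi)\otimes Q_{r'}(\xi)\}/(r!\,r'!)$ have spectral norm at most one. Multiplying two generating functions and taking expectations yields
$$\mathcal K(y+y')-\mathcal K(y)-\mathcal K(y')=\log\Big(1+\sum_{r,r'\ge1}\langle E_{rr'},y^{\otimes r}\otimes y'^{\otimes r'}\rangle\Big).$$
Expand the logarithm and compare terms of bidegree $(r,r')$. This expresses $\kappa_{r+r'}/(r!\,r'!)$ as a linear combination of Kronecker products of the matrices $E$, symmetrized in the row indices and in the column indices.

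Spectral norms multiply under Kronecker products, and symmetrization is an orthogonal projection. The norm of $\kappa_{r+r'}/(r!\,r'!)$ is therefore at most the coefficient of $s^rt^{r'}$ in
$$-\log\Big\{1-\frac{st}{(1-s)(1-t)}\Big\}=-\log(1-s-t)+\log(1-s)+\log(1-t).$$
That coefficient is $(r+r'-1)!/(r!\,r'!)$.

(ii) Define, coordinate by coordinate,
$$\widetilde F=F-\sum_{r<L}\langle\mathbb E\nabla^rF(\xi),Q_r\rangle/r!.$$
Its derivatives of order below $L$ have mean zero, and $\nabla^L\widetilde F=\nabla^LF$. By (4.2) and $\mathbb E\|\xi\|^2\le N$, the quantity $|\mathbb E\,\xi^T\widetilde F(\xi)|$ is at most the stated bound. Finally, the identity $\mathbb E\,\xi e^{y^T\xi-\mathcal K(y)}=\nabla\mathcal K(y)$ gives $\mathbb E\,\xi\otimes Q_r(\xi)=\kappa_{r+1}$. ∎

Let $\mathrm{He}_q$ denote the Hermite tensors on $\mathbb R^{2N}$, which are the Appell tensors of $\gamma$. For $F$ of polynomial growth, differentiation of the Gaussian density and Bessel's inequality give
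$$\nabla_z^q\,\mathbb EF(z+\gamma)=\mathbb E\{\mathrm{He}_q(\gamma)F(z+\gamma)\},\qquad\|\nabla_z^q\,\mathbb EF(z+\gamma)\|^2\le q!\,\mathbb E|F(z+\gamma)|^2. \tag{4.3}$$

A *flattening* of an array $T=(T_{\alpha\beta j_1\cdots j_q})$ is a matrix whose row index consists of $\alpha$ and some of the $j$'s. Its column index consists of $\beta$ and the remaining $j$'s.

**Lemma 2.** *Let $T$ be a complex array with $\alpha,\beta\le N$ and $j_1,\dots,j_q\le2N$, where $q\ge1$. Suppose all its flattenings have spectral norm at most one. Define the random matrix $X$ by $X_{\alpha\beta}=\langle T_{\alpha\beta},\mathrm{He}_q(\gamma)\rangle$. If $L\ge\max\{2,q,\log(2N)\}$, then*
$$(\mathbb E\|X\|_{\rm op}^L)^{1/L}\le(CL^{3/2})^q .$$

*Proof.* We may symmetrize $T$ in the $j$'s. Write $|\cdot|_L$ for the Schatten $L$-norm. Since $\mathbb EX=0$, the two inequalities of Result B give
$$(\mathbb E|X|_L^L)^{1/L}\le C\sqrt L\,\big\{(\mathbb E|X_{\rm row}|_L^L)^{1/L}+(\mathbb E|X_{\rm col}|_L^L)^{1/L}\big\}.$$
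Here $X_{\rm row}$ and $X_{\rm col}$ are the block row and block column formed by the $2N$ real partial derivatives of $X$. Each is $q$ times a Hermite matrix of order $q-1$, whose array is $T$ with one $j$ moved to the row or column index.

Iterating gives
$$(\mathbb E|X|_L^L)^{1/L}\le q!\,(C\sqrt L)^q\max|T'|_L,$$
where the maximum is over the flattenings $T'$. Each has rank at most $(2N)^{q+1}$, so $|T'|_L\le e^{q+1}$. Since $q!\le L^q$, the claim follows. ∎

Let $c_0$ be a sufficiently small universal constant. We call complex numbers $a_1,\dots,a_B$ *admissible of order $L$* if $\omega=\sum_la_l^2$ is real and nonnegative, and
$$\sum_la_l^j=0\quad(3\le j\le L),\qquad\sum_l|a_l|^2\le\omega+1,\qquad\varepsilon:=\max_l|a_l|\vee\sum_l|a_l|^3\le c_0L^{-3/2}.$$

**Lemma 3.** *Let $\xi_1,\dots,\xi_B\in\mathbb R^N$ be i.i.d., centered and satisfy $\mathrm{PI}(1)$, with covariance $\Gamma$. Let $(a_l)$ be admissible of integer order $L\ge\max\{3,\log(2N)\}$. Let $u$ be continuous and psh on $\mathbb C^N$, with $0\le u(z)\le A(1+\|z\|^2)$. Then*
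$$\mathbb Eu\Big(\sum_la_l\xi_l\Big)\le\mathbb Eu(\sqrt\omega\,G+\sqrt3\,\gamma)+CA(1+\omega)N^{3/2}2^{-L/2},$$
*where $G\sim N(0,\Gamma)$ is real and independent of $\gamma$.*

*Proof.* Put $u_1(z)=\mathbb Eu(z+\gamma)$ and $u_2(z)=\mathbb Eu_1(z+\gamma)$. These functions are smooth and psh, and their derivatives grow at most quadratically. The law of $\gamma$ is invariant under multiplication by $e^{i\phi}$, so the sub-mean inequality gives $u\le u_2$. Let $H_1=\partial\bar\partial u_1$ and $H_2=\partial\bar\partial u_2$.

Take an independent copy $\gamma'$ of $\gamma$, and define
$$Z_s=\sqrt s\sum_la_l\xi_l+\sqrt{1-s}\,(\sqrt\omega\,G+\gamma'),\qquad J(s)=\mathbb Eu_2(Z_s).$$
The left side of the claim is at most $J(1)$, and the expectation on its right side equals $J(0)$. It suffices to bound $J'(s)$ for $0<s<1$.

The coordinates of $\xi_l$ have bounded fourth moments by Result A. Hence $u(Z_s+\sqrt2\gamma)$ has $L^2$ norm at most $U:=CA(1+\omega)N$. By (4.3),
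$$\mathbb E\|\nabla^ju_2(Z_s)\|^2\le j!\,U^2,\qquad\mathbb E\{\operatorname{tr}H_1(Z_s+\gamma)\}^2\le NU^2. \tag{4.4}$$

Let $D_a=a\partial+\bar a\bar\partial$. For real $x$, the gradient of $x\mapsto u_2(z+ax)$ is $D_au_2(z+ax)$. Moreover $\|D_a^ju_2\|\le|a|^j\|\nabla^ju_2\|$. Gaussian integration by parts gives
$$J'(s)=\frac1{2\sqrt s}\sum_l\mathbb E\,\xi_l^TD_{a_l}u_2(Z_s)-\frac\omega2\langle\Gamma,\mathbb ED_1^2u_2(Z_s)\rangle-2\,\mathbb E\operatorname{tr}H_2(Z_s). \tag{4.5}$$
Apply Lemma 1(ii) to each $\xi_l$, conditionally on all the other variables. The first term of (4.5) becomes
$$\sum_{j=2}^L\frac{s^{(j-2)/2}}{2(j-1)!}\sum_{r=0}^j\binom jr\Big(\sum_la_l^r\bar a_l^{\,j-r}\Big)\big\langle\kappa_j,\mathbb E\,\partial^r\bar\partial^{j-r}u_2(Z_s)\big\rangle+\rho . \tag{4.6}$$
For $j\ge3$ we have $\sum_l|a_l|^j\le\varepsilon^{j-2}$. Therefore (4.4) implies
$$|\rho|\le\sqrt N\,\varepsilon^{L-1}\sqrt{(L+1)!}\;U\le2^{-L}\sqrt N\,U .$$

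*Terms of order two.* Add the $j=2$ part of (4.6) to the second term of (4.5). The derivatives $\partial^2$ and $\bar\partial^2$ cancel. What remains is
$$\Big(\sum_l|a_l|^2-\omega\Big)\mathbb E\operatorname{tr}\{\Gamma H_2(Z_s)\}\le\mathbb E\operatorname{tr}H_2(Z_s), \tag{4.7}$$
because $0\preceq\Gamma\preceq I$ and $H_2\succeq0$.

*Terms of higher order.* For $j\ge3$, the terms with $r=0$ or $r=j$ vanish by admissibility. Every other term contains both a $\partial$ and a $\bar\partial$. It is thus a derivative of order $j-2$ of $H_2(z)=\mathbb EH_1(z+\gamma)$. By (4.3),
$$\langle\kappa_j,\partial^r\bar\partial^{j-r}u_2(z)\rangle=\mathbb E\langle X_{jr}(\gamma),H_1(z+\gamma)\rangle,$$
where $X_{jr}$ is a Hermite matrix of order $j-2$. Its array is obtained from $\kappa_j$ by applying one of the contractions $\frac12(I,\pm iI)$ to each of the last $j-2$ indices. By Lemma 1(i), all its flattenings have norm at most $(j-1)!$.

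The part of (4.6) with $j\ge3$ therefore equals $\mathbb E\langle X(\gamma),H_1(Z_s+\gamma)\rangle$ for a single random matrix $X$. By Lemma 2,
$$(\mathbb E\|X\|_{\rm op}^L)^{1/L}\le\sum_{j\ge3}2^{j-1}(C\varepsilon L^{3/2})^{j-2}\le\frac12$$
when $c_0$ is small. Since $H_1\succeq0$,
$$|\langle X,H_1\rangle|\le\|X\|_{\rm op}\operatorname{tr}H_1\le(1+\|X\|_{\rm op}^{L/2})\operatorname{tr}H_1 .$$
By the Cauchy–Schwarz inequality and (4.4), the terms with $j\ge3$ sum to at most
$$\mathbb E\operatorname{tr}H_2(Z_s)+2^{-L/2}\sqrt N\,U. \tag{4.8}$$

The last term of (4.5) cancels the traces in (4.7) and (4.8). Hence $J'(s)\le2\cdot2^{-L/2}\sqrt N\,U$, as required. ∎

**Lemma 4.** *The weights in (3.2) satisfy $\sum_lw_l=1$, $\sum_lw_l^j=0$ for $2\le j\le B$, and $|w_l|\le4/B$. If $B\ge c_0^{-2}L^3$, the numbers $a_l=\sqrt B\,w_l/4$ are admissible of order $L$, with $\omega=0$.*

*Proof.* The logarithm of (3.2) is $t+O(t^{B+1})$, which gives the power sums. For $|t|\le B/4$,
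$$\Big|\sum_{j>B}\frac{t^j}{j!}\Big|\le\frac{(B/4)^B}{B!}\le(e/4)^B<e^{-B/4}\le|e^t|.$$
So (3.2) has no zero in this disc, and $|w_l|\le4/B$. Admissibility follows from $|a_l|\le B^{-1/2}$. ∎

The next lemma returns from a complex Gaussian matrix to real Gaussian observations. Write $\mathbb E_M$ for expectation when $V$ has $2k$ independent $N(0,M)$ rows.

**Lemma 5.** *Let $k>d$, $\Phi:\mathbb R^{2k\times d}\to\mathbb B$ and $h\in\mathbb B$. Define $g$ by (3.1).*

*(i) If $Z$ is complex symmetric with $\|Z\|_{\rm op}<1$, then $\|g(I+Z)-h\|^2\le4\det(I-Z\bar Z)^{-k}$.*

*(ii) If $Z=\sqrt{3/(8k)}\,\gamma$, then*
$$\mathbb E\big[\|g(I+Z)-h\|^2\,\mathbf 1\{\|Z\|_{\rm op}\le1/2\}\big]\le\mathbb E_I\|\Phi-h\|^2 .$$

*Proof.* Let $\ell_Z(V)$ be the ratio of the complex density in (3.1) at $W=I+Z$ to the density at $I$. For $\|Z\|_{\rm op}<1$,
$$2\operatorname{Re}W^{-1}-I=W^{-1}(I-ZZ^*)(W^{-1})^*\succ0,$$
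so $\ell_Z$ is square integrable. A Gaussian integral, with $W'=I+Z'$, gives
$$\mathbb E_I\,\ell_Z\overline{\ell_{Z'}}=\det\{W(W^{-1}+\bar W'^{-1}-I)\bar W'\}^{-k}=\det(I-Z\bar Z')^{-k}. \tag{4.9}$$
In particular $\mathbb E_I\ell_Z=1$, and so $g(I+Z)-h=\mathbb E_I(\Phi-h)\ell_Z$. Part (i) follows from the Cauchy–Schwarz inequality.

By Result C, (4.9) is the reproducing kernel of the holomorphic functions in $L^2(\beta_k)$. Sending the kernel function at $Z$ to $\overline{\ell_Z}$ thus defines an isometry from that space into the $L^2$ space of $V$. Its adjoint is the contraction that maps $\phi$ to the function $Z\mapsto\mathbb E_I\phi\ell_Z$. Applying it to each coordinate of $\Phi-h$ gives
$$\int\|g(I+Z)-h\|^2\,d\beta_k(Z)\le\mathbb E_I\|\Phi-h\|^2. \tag{4.10}$$

It remains to compare $\beta_k$ with the Gaussian law conditioned on $\|Z\|_{\rm op}\le1/2$. Both are invariant under $Z\mapsto UZU^T$ for unitary $U$. Consider the Haar average
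$$F(z_1,\dots,z_d)=\int\|g(I+U\operatorname{diag}(z)U^T)-h\|^2\,dU .$$
It is subharmonic in each $z_j$ and depends only on the moduli $|z_j|$. It is therefore nondecreasing in each squared singular value $t_j=|z_j|^2$.

Under $\beta_k$, the ordered values $t_j$ have density proportional to
$$\prod_{j<j'}(t_j-t_{j'})_+\prod_j(1-t_j)^{k-d-1}.$$
This density is multivariate totally positive, because $t\mapsto t_+$ is log-concave. The density of the conditioned Gaussian law relative to $\beta_k$ is proportional to
$$\prod_je^{-4kt_j/3}(1-t_j)^{-(k-d-1)}\mathbf 1\{t_j\le1/4\},$$
which is nonincreasing in each $t_j$. By Result D, the conditioned Gaussian expectation of $F$ is at most its expectation under $\beta_k$. Together with (4.10), this proves (ii). ∎

### 4.2 Proof of Theorem 1 and Corollary 1

**Lemma 6.** *Let $S_1,\dots,S_B$ be i.i.d. real symmetric $d\times d$ matrices with mean $M\succ0$. Suppose that $M^{-1/2}S_1M^{-1/2}$ satisfies $\mathrm{PI}(B/(128k))$, and that*
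$$\Lambda\ge\log(2k/\delta),\qquad B\ge C_1\Lambda^3,\qquad k\ge C_1(d+\Lambda).$$
*For any $\Phi:\mathbb R^{2k\times d}\to\mathbb B$ and $h\in\mathbb B$, the statistic (3.3) satisfies*
$$\mathbb E\|\widehat\Psi-h\|^2\le\mathbb E_M\|\Phi-h\|^2+\delta .$$

*Proof.* A change of variables in (3.1) replaces $S_l$ by $M^{-1/2}S_lM^{-1/2}$ and $\Phi(V)$ by $\Phi(VM^{1/2})$, without changing $\widehat\Psi$. So we may assume $M=I$.

Put $\xi_l=(128k/B)^{1/2}(S_l-I)$, and take $a_l$ from Lemma 4. The $\xi_l$ satisfy $\mathrm{PI}(1)$, and
$$\widehat W-I=(8k)^{-1/2}\sum_la_l\xi_l .$$
Let $\lambda=\delta/16$ and $A=2kd/\lambda$. Define
$$u_0(Z)=\chi(\|g(I+Z)-h\|^2),\qquad u_*(Z)=4A(\|Z\|_{\rm op}-1/4).$$
By Lemma 5(i), $u_0<A$ on $\{\|Z\|_{\rm op}\le1/2\}$. On the boundary of this ball, $u_*=A$.

Let $u=\max(u_0,u_*)$ on the ball and $u=u_*$ outside it. Near the boundary, $u$ agrees with the convex function $u_*$. Hence $u$ is continuous and psh everywhere, and $0\le u(Z)\le5A(1+\|Z\|_F^2)$.

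The loss $\|\widehat\Psi-h\|^2$ never exceeds $4\le A$. When $\widehat W-I$ lies in the ball, the loss is also at most $\|g(\widehat W)-h\|^2$. Thus (4.1) gives
$$\|\widehat\Psi-h\|^2\le u(\widehat W-I)+\delta/2 .$$
Apply Lemma 3 with $L=\lceil C\Lambda\rceil$. Here $N\le k^2$ and $A\le32k^2/\delta$, so the remainder is at most $\delta/4$ when $C$ is large. The weights are admissible once $C_1$ is large. With $Z=\sqrt{3/(8k)}\,\gamma$, we obtain
$$\mathbb E\|\widehat\Psi-h\|^2\le\mathbb Eu(Z)+3\delta/4 .$$
By (4.1) and Lemma 5(ii),
$$\mathbb Eu(Z)\le\mathbb E_I\|\Phi-h\|^2+4A\,\mathbb E(\|Z\|_{\rm op}-1/4)_+ .$$
Finally, $\mathbb E\|Z\|_{\rm op}\le C\sqrt{d/k}\le1/8$. By Gaussian concentration, the last term is at most $CAe^{-ck}\le\delta/4$. ∎

*Proof of Theorem 1.* If the constant in the theorem is large, then $k\le n/2$, and
$$b\ge C_2(p\Lambda+K\Lambda^3),\qquad bB\ge C_2Kk, \tag{4.11}$$
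where $C_2$ is as large as we wish.

Write $(1,x_i^T)^T=R\,(1,y_i^T)^T$, where
$$R=\begin{pmatrix}1&0\\ \mu&\Sigma^{1/2}\end{pmatrix},\qquad RR^T=M.$$
For one block, let $Y\in\mathbb R^{b\times d}$ have rows $(1,y_i^T)$. Then $S_l=RY^TYR^T/b$, $\mathbb EY^TY=bI$, and $Y$ satisfies $\mathrm{PI}(K)$.

By Result A, the largest squared row norm of $Y$ has expectation at most $C(d+K\Lambda^2)$. Result E and (4.11) give $\mathbb E\|Y\|_{\rm op}^2\le4b$. A second use of Result A yields
$$\pi_0:=\mathbb P(\|Y\|_{\rm op}>3\sqrt b)\le Ce^{-c\sqrt{b/K}},\qquad\mathbb E\|Y\|_{\rm op}^4\le Cb^2 .$$

For the analysis only, let $\widetilde Y$ be the Frobenius projection of $Y$ onto the convex set $\{\|Y\|_{\rm op}\le3\sqrt b\}$. The matrix $\widetilde S=\widetilde Y^T\widetilde Y/b$ is a $6/\sqrt b$-Lipschitz function of $Y$, so it satisfies $\mathrm{PI}(36K/b)$. Its mean $\widetilde M$ obeys
$$\|\widetilde M-I\|_{\rm op}\le C\sqrt{\pi_0}\le1/2 .$$
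Consequently $\widetilde M^{-1/2}\widetilde S\widetilde M^{-1/2}$ satisfies $\mathrm{PI}(144K/b)$. By (4.11), $144K/b\le B/(128k)$.

Standardizing $R\widetilde SR^T$ by its mean gives this same matrix up to an orthogonal conjugation. Lemma 6, with $\delta/2$ in place of $\delta$, therefore applies to the modified blocks $R\widetilde SR^T$. It bounds the risk of the statistic computed from them by
$$\mathbb E_{R\widetilde MR^T}\|\Phi-h\|^2+\delta/2 .$$

Three small corrections remain.

- The modified blocks all equal the original ones except with probability at most $B\pi_0$.
- By Pinsker's inequality, the laws of $V$ under $R\widetilde MR^T$ and under $M$ differ by at most $C\sqrt{kd\pi_0}$ in total variation.
- The construction of $\Phi$ fails to produce a $N(\mu,\Sigma)^m$ sample with probability $\mathbb P(\chi^2_{2k}<m)\le e^{-k/8}$.

The loss is at most four. These corrections add at most $4(B\pi_0+C\sqrt{kd\pi_0}+e^{-k/8})$, which is below $\delta/2$ by (4.11) and the choice of $k$. ∎

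*Proof of Corollary 1.* The lower bound holds because $N(\mu,\Sigma)\in\mathcal P_K(\mu,\Sigma)$. For the upper bound, let $h_t=\tau^{-1/2}\mathbf 1_{[t,t+\tau]}\in L^2(\mathbb R)$. Then $\|h_t\|=1$, and
$$\|h_s-h_t\|^2=2(|s-t|\wedge\tau)/\tau .$$
Given an estimator $T$ based on $m=\lfloor cn/K\rfloor$ Gaussian observations, apply Theorem 1 with $\Psi=h_T$ and $\delta=n^{-10}/2$.

The function $t\mapsto\langle\widehat\Psi,h_t\rangle$ is continuous and vanishes at infinity. If it is positive somewhere, let $\hat f$ be its smallest maximizer. Then $h_{\hat f}$ is a nearest point to $\widehat\Psi$ among the $h_t$. Otherwise let $\hat f=0$, and note that $\|\widehat\Psi-h_t\|\ge1$ for all $t$. In both cases,
$$\|h_{\hat f}-h_t\|\le2\|\widehat\Psi-h_t\|\quad\text{for all }t.$$
Taking $t=f(\mu,\Sigma)$ gives
$$\mathbb E_{P^n}(|\hat f-f|\wedge\tau)\le4\,\mathbb E_{N(\mu,\Sigma)^m}(|T-f|\wedge\tau)+2\tau\delta .$$
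Take the supremum over the model and the infimum over $T$. ∎

### 4.3 Proof of Theorems 2 and 3

We begin with a step common to both theorems. Let $X_l\in\mathbb R^N$ be i.i.d. and satisfy $\mathrm{PI}(\sigma^2)$, with mean $\nu$ and covariance $\Gamma$. Suppose that $\sum_lw_l=1$ and $\sum_lw_l^2=\iota\in\{0,1\}$. Suppose also that $a_l=tw_l$ is admissible of order $L$ for some $t>0$, so that $\omega=t^2\iota$.

Let $\varphi$ be the density of $N(0,6\sigma^2t^{-2}I_N)$, continued to $\mathbb C^N$. Put
$$g(z)=\int\Psi(y)\varphi(y-z)\,dy,\qquad\widehat\Psi=\Pi\Big\{\operatorname{Re}g\Big(\sum_lw_lX_l\Big)\Big\}.$$
Then $\|g(\nu+\sigma z/t)\|^2\le e^{\|z\|^2/6}$. With $\lambda=\delta/16$, the function
$$u(z)=\chi(\|g(\nu+\sigma z/t)-h\|^2)$$
satisfies the conditions of Lemma 3 with $A=2/\lambda$.

Apply that lemma to $\xi_l=(X_l-\nu)/\sigma$. Then use (4.1), and apply Result F conditionally on $G$. This yields
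$$\mathbb E\|\widehat\Psi-h\|^2\le\mathbb E_{N(\nu,\ \iota\Gamma+6\sigma^2t^{-2}I_N)}\|\Psi-h\|^2+\delta, \tag{4.12}$$
provided that $L\ge C\log\{2N(1+\omega)/\delta\}$.

*Proof of Theorem 2.* Take $N=p$, $B=n$, the weights (3.2), and $t=\sqrt n/4$. Lemma 4 gives admissibility, with $\iota=0$. Now (4.12) is the claim. ∎

*Proof of Theorem 3.* Stack the observations in groups of $m$. The resulting vectors lie in $\mathbb R^N$ with $N=mp$, and they satisfy $\mathrm{PI}(\sigma^2)$. Take
$$t^2=6/\epsilon,\qquad L=\lceil C\log\{2mp/(\epsilon\delta)\}\rceil .$$
By (4.12), it suffices to find $O(t^6L^9)$ suitable weights with $\iota=1$.

Let $J$ be an even integer of order $C't^6L^9$, where $C'$ is large. Start with $J$ real weights $J^{-1}\pm J^{-1/2}$, using each sign equally often. Their power sums satisfy
$$s_1=1,\qquad s_2=1+1/J,\qquad|s_j|\le2^jJ^{1-j/2}\le r^j\quad(j\ge3),$$
where $r=2J^{-1/6}$.

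Add $L$ complex weights whose first $L$ power sums are $0,-1/J,-s_3,\dots,-s_L$. They exist as the roots of the polynomial determined by Newton's identities. By induction, those identities also bound the elementary symmetric functions of the new weights by $|e_j|\le r^j$. Each new weight therefore has modulus at most $2r$.

The combined weights have $\sum_l w_l=\sum_l w_l^2=1$ and vanishing power sums of orders $3,\dots,L$. Moreover,
$$\sum_l|w_l|^2-1\le17LJ^{-1/3},\qquad\max_l|w_l|\le4J^{-1/6},\qquad\sum_l|w_l|^3\le72LJ^{-1/2}.$$
Thus $(tw_l)$ is admissible when $C'$ is large. ∎

### 4.4 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let $z$ be uniform on the sphere of radius $\sqrt p$. Independently, let $\rho$ have density $\cos^2(\pi s/2)$ on $[-1,1]$. Both satisfy $\mathrm{PI}(C)$. Put $\eta=\sqrt{K/p}\le1$, and let $P^{(t)}$ be the law of $e^{t+\eta\rho}z$. It is centered, with covariance $e^{2t}\,\mathbb Ee^{2\eta\rho}\,I_p$.

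The tensorized Poincaré inequality gives
$$\operatorname{var}F(e^{\eta\rho}z)\le C(1+\eta^2p)\,\mathbb E\|\nabla F(e^{\eta\rho}z)\|^2 .$$
Since $e^{-1}\le e^{\eta\rho}\le e$, the standardized law satisfies $\mathrm{PI}(CK)$ and is sub-Gaussian with a universal constant.

Take $P_0=P^{(0)}$ and $P_1=P^{(t)}$, with $t=C'/\sqrt{mp}$. For Gaussian data with these covariances, $\log\sum_{i\le m}\|x_i\|^2$ has variance at most $C/(mp)$. Its two means differ by $2t$. Chebyshev's inequality proves (a) for a large universal $C'$.

The square root of the density of $\rho$ has a square integrable weak derivative on $\mathbb R$. Hence the squared Hellinger distance between $P_0$ and $P_1$ is at most $Ct^2/\eta^2\le C/(Km)$. Tensorization proves (b). ∎

*Proof of Proposition 2.* We use restrictions of Reed–Muller codewords to random lines, a standard device in local decoding (Yekhanin, 2012). Fix an integer $r\ge3$ with $(r+1)/(r-2)<1+\eta$. In this proof, the constants in $\asymp$ depend on $r$.

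For a large prime $q$, put $D=\lfloor q^{1-1/r}\rfloor$. Let $\mathcal F$ be the space of polynomials of degree at most $D$ on $\mathbb F_q^r$. Its dimension is $J=\binom{D+r}{r}\asymp q^{r-1}$. Take $p=q^{r+1}$, and index the standard basis of $\mathbb R^p$ by $\mathbb F_q^r\times\mathbb F_q$.

For $F\in\mathcal F$ and a uniformly random affine line $\ell\subset\mathbb F_q^r$, set
$$x=q^{(r-1)/2}\sum_{z\in\ell}e_{z,F(z)},\qquad\mu_F=\mathbb Ex=q^{(1-r)/2}\sum_ze_{z,F(z)} .$$
The covariance matrix of the indicator vector of $\ell$ annihilates constants. On their orthogonal complement it has the single eigenvalue
$$\mathbb P(z\in\ell)-\mathbb P(z,z'\in\ell)\le q^{1-r}\qquad(z\ne z').$$
Thus $\operatorname{cov}(x)\preceq I_p$.

Distinct members of $\mathcal F$ agree on at most a fraction $D/q$ of the points. Hence $\|\mu_F-\mu_{F'}\|^2\ge q$ for large $q$. With $m=\lceil16J\log q/q\rceil$ Gaussian observations, maximum likelihood recovers $F$ except with probability $q^Je^{-mq/8}\le q^{-J}$.

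Now let $n=\lfloor(J-1)/(D+1)\rfloor$. The evaluations of $F$ on $n$ lines span a space of linear forms of dimension at most $n(D+1)<J$. By averaging over all forms, some nonzero form $\phi$ on $\mathcal F$ lies in this span with probability at most $1/q$.

Let $\Theta_j=\{\mu_F:\phi(F)=j\}$ for $j=0,1$, with uniform priors. When $\phi$ is outside the span, some $F_0$ vanishes on the observed lines and has $\phi(F_0)=1$. The two conditional laws of the data then coincide. So the two error probabilities of any test sum to at least $1-1/q$.

Finally, $m\asymp q^{r-2}\log q$ and $n\asymp q^{r-2+1/r}$. Both claims follow for any $\eta'<1/\{r(r-2)\}$. ∎

### 4.5 Reference material

**Result A** (Bakry, Gentil and Ledoux, 2014, Chapter 4). The inequality $\mathrm{PI}(\sigma^2)$ is preserved under products. Under a $t$-Lipschitz map it becomes $\mathrm{PI}(t^2\sigma^2)$. For every 1-Lipschitz $F$, it implies $\mathbb P(|F-\mathbb EF|>s)\le Ce^{-cs/\sigma}$.

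**Result B** (Pisier, 1986, Theorem 2.2; Pisier, 2003, Section 9.8). Let $\gamma,\gamma'$ be independent standard Gaussian vectors, let $X$ be a matrix-valued polynomial, and let $L\ge2$. Then
$$\mathbb E|X(\gamma)-\mathbb EX|_L^L\le(\pi/2)^L\,\mathbb E\Big|\sum_j\gamma'_j\frac{\partial X}{\partial\gamma_j}(\gamma)\Big|_L^L .$$
For fixed matrices $X_j$,
$$\Big(\mathbb E\Big|\sum_j\gamma_jX_j\Big|_L^L\Big)^{1/L}\le C\sqrt L\,\max\Big\{\Big|\Big(\sum_jX_jX_j^*\Big)^{1/2}\Big|_L,\ \Big|\Big(\sum_jX_j^*X_j\Big)^{1/2}\Big|_L\Big\}.$$

**Result C** (Hua, 1963; Faraut and Korányi, 1990). Every complex symmetric $d\times d$ matrix can be written as $U\operatorname{diag}(\sqrt{t_j})U^T$, with $U$ unitary and $t_1\ge\dots\ge t_d\ge0$. The radial part of Lebesgue measure is proportional to $\prod_{j<j'}(t_j-t_{j'})\,dt$.

For $k>d$, let $\beta_k$ be the probability measure on $\{Z=Z^T:\|Z\|_{\rm op}<1\}$ with density proportional to $\det(I-Z\bar Z)^{k-d-1}$. The holomorphic functions in $L^2(\beta_k)$ have reproducing kernel $\det(I-Z\bar Z')^{-k}$.

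**Result D** (Karlin and Rinott, 1980). A probability density $\varrho$ on $\mathbb R^d$ is multivariate totally positive if $\varrho(s\vee t)\varrho(s\wedge t)\ge\varrho(s)\varrho(t)$. Under such a density, $\mathbb EFF'\le\mathbb EF\,\mathbb EF'$ whenever $F\ge0$ is coordinatewise nondecreasing and $F'\ge0$ is coordinatewise nonincreasing.

**Result E** (Tropp, 2016). For independent positive semidefinite $d\times d$ matrices $T_i$,
$$\mathbb E\Big\|\sum_iT_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb ET_i\Big\|_{\rm op}+C\log(2d)\,\mathbb E\max_i\|T_i\|_{\rm op}.$$

**Result F** (Bargmann, 1961). Let $\psi$ be bounded, and let $g$ be the entire extension of $\nu\mapsto\mathbb E_{N(\nu,vI)}\psi$. For every real $\nu$,
$$\mathbb E|g(\nu+\sqrt{v/2}\,\gamma)|^2=\mathbb E_{N(\nu,vI)}|\psi|^2 .$$
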